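# GENERIC SMOOTHNESS AND RIGIDITY OF VISCOSITY SOLUTIONS WITHOUT CONVEXITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Call a set of zeros of a $C^1$ Hamiltonian $G$ *flat* if $DG(p)\cdot(q-p)=0$ for any two of its points. For a locally Lipschitzian viscosity solution of $G(Du)=0$, in any dimension, the extreme points of the generalized gradient generically form a flat set. All such solutions are generically smooth if every flat set is collinear and $G$ vanishes on no segment.

If every flat set is countable, then bounded Lipschitzian solutions on $R^3$, and almost periodic Lipschitzian solutions on $R^n$, are constant. This gives the decay of almost periodic Lipschitzian data for a generic smooth Hamiltonian in every dimension. The absence of segments alone implies none of these conclusions, even for a polynomial Hamiltonian.

**Introduction.** Lebourg [13] calls a locally Lipschitzian function *generically smooth* if its generalized gradient is a singleton on a dense $G_\delta$ set. His last examples are suprema of regular families and the Euclidean distance function. Viscosity solutions of
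$$u_t+H(Du)=0 \tag{E}$$
are of this kind when $H$ is smooth and uniformly convex, and much more is then known about them [1], [4]. Without convexity they are values of games, and these methods do not apply. Evans [9] studied their gradients through an adjoint equation, and Roos [15] showed that they need not be carried by global characteristics. Continuous solutions can be very pathological [16].

There is one obvious obstruction. If $H$ is affine on a segment, Clarke's function with generalized gradient $[0,1]$ everywhere [13, (1.9)] gives a nowhere smooth travelling wave. Call $H$ *genuinely nonlinear* if it is affine on no segment. We ask whether this condition restores generic smoothness and damps oscillations. For the decay of almost periodic solutions in one space variable, or with convex $H$, see Panov [14].

The answer involves a class larger than the segments, the flat sets. In the first section we show that they govern the generalized gradient at generic points (Theorem (1.2)). Genuine nonlinearity is then necessary and sufficient for the generic smoothness of all locally Lipschitzian solutions in two nonconvex classes, one of which contains the strictly convex-concave $C^1$ Hamiltonians in two space variables.

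The second section assumes that flat sets are countable, which is true for a generic smooth $H$. It proves two Liouville theorems and, in every dimension, the decay of almost periodic Lipschitzian data.

The third section shows that genuine nonlinearity is not enough. Equation (E) with
$$H(p)=(p_3-p_1^2+p_2^2+p_2^4)^2$$
has a bounded stationary solution whose generalized gradient is the same three-dimensional convex body at every point. There is a similar example in two space variables with $H$ of class $C^\infty$.

We do not decide whether countability of the flat sets always implies generic smoothness. Nor do we decide whether the Liouville theorem for bounded solutions extends beyond $R^3$.

**1. Flat sets and the generic generalized gradient.** Let $u$ be locally Lipschitzian on an open set $\Omega\subset R^n$. Put
$$\sigma_u(x)(h)=\limsup_{y\to x,\ t\downarrow0}t^{-1}[u(y+th)-u(y)].$$
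This is the support function of the generalized gradient $\partial u(x)$, and it is upper semicontinuous in $x$. The set $\partial u(x)$ is the convex hull of the limits of gradients at $x$ [5]. We say that $u$ is *smooth at* $x$ if this set is a singleton. A property is *generic* if it holds on a dense $G_\delta$ set. Segments are always nondegenerate.

Write $p\in D^+u(x)$ if $u(y)\le u(x)+p\cdot(y-x)+o(|y-x|)$. Equivalently, $p=D\varphi(x)$ for a $C^1$ function such that $u-\varphi$ has a strict local maximum at $x$. Put $D^-u=-D^+(-u)$. Both sets lie in $\partial u(x)$.

The function $u$ is a *subsolution* of $G(x,u,Du)=0$ if $G(x,u(x),p)\le0$ on $D^+u(x)$. It is a *supersolution* if $G(x,u(x),p)\ge0$ on $D^-u(x)$, and a *solution* if it is both. All solutions below are locally Lipschitzian. We use the stability of these notions under locally uniform limits, and the method of doubling the variables, both from [6], [7].

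DEFINITION (1.1) Let $G\in C^1(R^n)$. A set $F\subset R^n$ is *flat* for $G$ if
$$G(p)=0\quad\text{and}\quad DG(p)\cdot(q-p)=0\qquad(p,q\in F).$$
The flat sets of (E) are those of $G(p_0,p)=p_0+H(p)$.

A segment of zeros is flat. So is the set of *critical zeros*, where $G=0$ and $DG=0$.

THEOREM (1.2) *Let $G\in C^1(\Omega\times R\times R^n)$ and let $u$ be a solution of $G(x,u,Du)=0$. For generic $a\in\Omega$, with $G_a=G(a,u(a),\cdot)$:*

(a) *the extreme points of $\partial u(a)$ form a flat set for $G_a$;*

(b) *if $\partial u(a)$ is a segment, then $G_a$ vanishes on it.*

An upper semicontinuous function is generically continuous. Since $\sigma_u(x)(h)$ is Lipschitzian in $h$, locally uniformly in $x$, generic points $a$ are points of continuity of $\sigma_u(\cdot)(h)$ for every $h$. Fix such a point and put $K=\partial u(a)$.

The extreme points of $K$ are limits of gradients, so they are zeros of $G_a$. They are also limits of exposed points, by Straszewicz's theorem. The theorem therefore follows from the next two lemmas.

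LEMMA (1.3) *If $q$ is an exposed point of $K$, then $V=DG_a(q)$ is orthogonal to $K-q$.*

PROOF. Subtracting a linear function from $u$, we assume $q=0$. Let $e$ expose $0$, and put $\sigma=\sigma_u(a)$. Then $\sigma(e)=0$, and $\sigma$ is differentiable at $e$ with gradient $0$. Choose $\psi\in C^1$ with $\psi(e)=0$, $D\psi(e)=0$, and $\psi(\zeta)>\sigma(\zeta)$ for $0<|\zeta-e|\le1$.

Let $a_j\to a$ and $r_j\downarrow0$, and suppose that
$$u_j(y)=r_j^{-1}[u(a_j+r_jy)-u(a_j)]$$
converges locally uniformly to $v$. It suffices to prove that every such $v$ is constant in the direction $V$. Indeed, Ascoli's theorem then gives $\sigma(V)=\sigma(-V)=0$.

Let $v$ be differentiable at $y_0$, and let $\lambda=\pm1$. Choose $\varphi\in C^1$ such that $\lambda v+\varphi$ has a strict maximum at $y_0$ on a closed ball $B$ centred there. We shall prove
$$V\cdot D\varphi(y_0)\ge0. \tag{1}$$
The two choices of $\lambda$ give $V\cdot Dv(y_0)=0$, which is enough because $v$ is Lipschitzian.

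The function $\sigma_u(\cdot)(e)$ is continuous at $a$. Hence there are $y_j\to y_0$, $\rho_j\downarrow0$ and $\varepsilon_j\to0$, with $\varepsilon_j\ge r_j$, such that the quotients
$$Q_j(y,\zeta)=\rho_j^{-1}[u_j(y+\rho_j\zeta)-u_j(y)]$$
satisfy $Q_j(y_j,e)\ge-\varepsilon_j$. By the mean value theorem [13, (1.7)] and the upper semicontinuity of $\partial u$, we may also assume
$$Q_j(y,\zeta)\le\sigma(\zeta)+\varepsilon_j\qquad(y\in B,\ |\zeta-e|\le1).$$

Put $\eta_j=\sqrt{\varepsilon_j}$. On this set of pairs, let $(\bar y_j,\zeta_j)$ maximize
$$Q_j(y,\zeta)-\psi(\zeta)+\eta_j(\lambda u_j+\varphi)(y).$$
Comparison with $(y_j,e)$ gives
$$(\psi-\sigma)(\zeta_j)+\eta_j\big[(\lambda u_j+\varphi)(y_j)-(\lambda u_j+\varphi)(\bar y_j)\big]\le2\varepsilon_j .$$
Thus $\zeta_j\to e$. After division by $\eta_j$, we also get $\bar y_j\to y_0$. The maximum is therefore interior for large $j$.

Take $y+\rho_j\zeta$ and $y$ as independent variables. We obtain
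$$P_j=D\psi(\zeta_j)\in D^+u_j(\bar y_j+\rho_j\zeta_j),\qquad
P_j'=\frac{P_j+\rho_j\eta_jD\varphi(\bar y_j)}{1-\lambda\rho_j\eta_j}\in D^-u_j(\bar y_j).$$
Here $P_j\to0$, so $P_j'-P_j=\rho_j\eta_j(D\varphi(y_0)+o(1))$. The corresponding points of $\Omega$ are at distance $O(r_j\rho_j)$. Subtracting the two viscosity inequalities yields
$$0\le\rho_j\eta_j\big(V\cdot D\varphi(y_0)+o(1)\big)+O(r_j\rho_j).$$
Since $r_j/\eta_j\to0$, this proves (1). □

LEMMA (1.4) *If $K=[p,q]$ is a segment, then $G_a=0$ on $K$.*

PROOF. Let $r\in\,]p,q[$, $e=q-p$ and $w(x)=u(x)-r\cdot x$. Both $\sigma_w(x)(e)$ and $\sigma_w(x)(-e)$ are positive for $x$ near $a$.

By the first inequality, there are $x$ arbitrarily near $a$ and arbitrarily small $t>0$ with $w(x+te)>w(x)$. By the second, there are $x'$ arbitrarily near $x+te$ and arbitrarily small $t'>0$ with $w(x'+t'e)<w(x')$. By continuity, we may assume that $w(x'-te)<w(x')$ as well.

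Take a thin closed cylinder with axis $[x'-te,x'+t'e]$. For large $\Lambda$, the function $w-\Lambda\operatorname{dist}(\cdot,x'+Re)^2$ has an interior maximum on it. At that point $D^+u$ contains a vector $P$ with $(P-r)\cdot e=0$.

As the cylinder shrinks to $a$, these vectors accumulate in $K$, so they converge to $r$. Hence $G_a(r)\le0$. The same argument with minima gives $G_a(r)\ge0$. □

COROLLARY (1.5) *In Theorem (1.2), suppose that for every $(x,r)$ the function $G(x,r,\cdot)$ vanishes on no segment and has only collinear flat sets. Then $u$ is generically smooth.*

PROOF. By (a), $\partial u$ is generically a point or a segment. By (b), it is not a segment. □

COROLLARY (1.6) *Let $H\in C^1(R^d)$ satisfy one of the following conditions:*

(i) *$d=2$, and $DH$ never takes the same value at three noncollinear points;*

(ii) *$H(p',p_d)=\langle Ap',p'\rangle+h(p_d)$, with $A$ symmetric and positive definite.*

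*Then all solutions of* (E) *are generically smooth if and only if $H$ is genuinely nonlinear.*

PROOF. Let $F$ be flat, and let $L$ be the span of $F-F$. It is orthogonal to $(1,DH(p))$ for every $(p_0,p)\in F$.

In case (i), $\dim L=2$ would make $DH$ constant on the projection of $F$, and that projection would not be collinear.

In case (ii), let $(\xi_0,\xi',0)\in L$. Then $\xi_0+2\langle Ap',\xi'\rangle=0$ on $F$. Taking differences and linear combinations gives $\langle A\xi',\xi'\rangle=0$, so $\xi'=0$ and $\xi_0=0$.

In both cases $\dim L\le1$, and Corollary (1.5) gives sufficiency.

Conversely, suppose that $p_0+H(p)$ vanishes on a segment $[P,Q]\subset R^{1+d}$. Let $\partial f\equiv[0,1]$. Then $P\cdot X+f((Q-P)\cdot X)$ has generalized gradient $[P,Q]$ everywhere. It is therefore a nowhere smooth solution. □

Condition (i) holds if $H$ is strictly convex in $p_1$ and strictly concave in $p_2$, since $DH$ is then injective.

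**2. Liouville theorems and decay.** In this section the Hamiltonian depends only on the gradient, and we assume:

(N) *Every flat set is countable.*

PROPOSITION (2.1) *For a residual set of $H\in C^\infty(R^d)$ in the Whitney topology, all flat sets of* (E) *are finite.*

PROOF. Put $N=(d+1)^2+1$. An infinite flat set gives, for some $k\le d$, distinct points $p_1,\dots,p_N\in R^d$ with the following properties. The first $k+1$ are affinely independent, and the others lie in their affine hull. The restriction of $H$ to this hull agrees to first order with one affine function at all $N$ points.

These conditions define a submanifold of the space of $N$-fold $1$-jets, of codimension
$$(N-k-1)(d-k+1)+Nk>Nd.$$
By the multijet transversality theorem [10, II.4.13], the multijet of a generic $H$ misses it. □

THEOREM (2.2) *Let $G\in C^1(R^n)$ satisfy* (N), *and let $u$ be a bounded Lipschitzian solution of $G(Du)=0$ on $R^n$. Then $u$ is constant in each of the following cases:*

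(a) *$u$ is almost periodic in the sense of Bohr;*

(b) *$n=3$.*

The proof rests on the fact that certain contacts between a subsolution and a supersolution travel along straight lines.

LEMMA (2.3) *Let $G\in C^1(R^n)$. Let $a$ be a subsolution and $b$ a supersolution on an open set $O$, both locally Lipschitzian. Suppose that, for $x,y\in O$ with $|x-y|$ small,*
$$a(x)-b(y)\le p\cdot(x-y)+\omega(x-y),$$
*where $\omega(0)=0$ and $\omega(\zeta)=o(|\zeta|)$. If $a(x_0)=b(x_0)$, then $G(p)=0$. Moreover, with $V=DG(p)$,*
$$a(x_0-tV)=b(x_0-tV)=a(x_0)-tp\cdot V$$
*whenever $t\ge0$ and $[x_0,x_0-tV]\subset O$.*

PROOF. We may assume $p=0$. Since $0\in D^+a(x_0)\cap D^-b(x_0)$, we have $G(0)=0$.

Choose $\psi\in C^1$ with $\psi(0)=0$, $D\psi(0)=0$, and $\psi>\omega$ on a punctured neighbourhood of $0$. The set
$$\Sigma=\{(x,a(x)):a(x)=b(x)\}$$
is closed in $O\times R$. Suppose that a smooth function $\varphi(x,r)$ has a strict local maximum on $\Sigma$ at the point above $x_1$. For $x,y$ in a small closed ball about $x_1$, maximize
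$$a(x)-b(y)-\psi(x-y)+\varepsilon\varphi(x,a(x)).$$
As $\varepsilon\downarrow0$, the maximizers tend to $(x_1,x_1)$. At a maximizer,
$$P=D\psi(x-y)\in D^-b(y),\qquad \frac{P-\varepsilon\varphi_x}{1+\varepsilon\varphi_r}\in D^+a(x),$$
and $P\to0$. Subtract the viscosity inequalities and divide by $\varepsilon$. In the limit, $V\cdot\varphi_x(x_1,a(x_1))\ge0$.

Thus $(-V,0)$ has nonpositive scalar product with every proximal normal to $\Sigma$. By Bony's invariance theorem [2], a relatively closed set with this property is invariant under the forward flow of that vector field. □

PROOF OF THEOREM (2.2). Suppose that $u$ is not constant. Let $\mathcal S$ be the closure of its translates under locally uniform convergence. This is a compact set of solutions. Put
$$w(z)=\sup_x[u(x+z)-u(x)],\qquad m(s)=\max_z[w(z)-s|z|]\quad(s>0).$$
The function $m$ is convex, and it is positive for small $s$. For such an $s$, choose a maximizer $z=\tau e$ with $|e|=1$ and $\tau>0$. Put $p=se$, $V=DG(p)$, and
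$$M(v)=\{x:v(x+z)-v(x)=w(z)\}\qquad(v\in\mathcal S).$$
By compactness, some $M(v)$ is nonempty.

The functions $a=v(\cdot+z)-w(z)$ and $b=v$ satisfy
$$a(x)-b(y)\le s|z+x-y|-s|z|,$$
so Lemma (2.3) applies. Since $v$ is bounded, it gives:

(2) $G(p)=0$ and $p\cdot V=0$. For $x\in M(v)$ we have $p\in D^-v(x)$, the half-line $x-R_+V$ lies in $M(v)$, and $v$ is constant on it.

*Proof of* (a). Let $\Gamma\subset R^n$ be the countable group generated by the frequencies of $u$. Every $v\in\mathcal S$ is almost periodic with frequencies in $\Gamma$. Put $E=(\Gamma\cap V^\perp)^\perp$, so that $V\in E$.

For $h\in E$, the character $\gamma\mapsto e^{i\gamma\cdot h}$ of $\Gamma$ is trivial on $\Gamma\cap V^\perp$. By Kronecker's theorem, it is a pointwise limit of characters $e^{-it_j\gamma\cdot V}$ with $t_j\ge0$. Hence $v(\cdot-t_jV)\to v(\cdot+h)$.

By (2), $v$ is therefore constant on $x+E$ when $x\in M(v)$. Since $p\in D^-v(x)$, it follows that $p\in E^\perp$. Thus $p$ belongs to the flat set
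$$\{q\in E^\perp:G(q)=0,\ DG(q)\in E\}.$$
Only countably many subspaces $E$ can occur, since each annihilates exactly the span of a finite subset of $\Gamma$. But $|p|=s$ takes uncountably many values. This contradicts (N).

*Proof of* (b). Choose $s$ so that $m$ is differentiable at $s$ and no critical zero has norm $s$. Then $V\ne0$ and $V\perp e$. Every maximizer in the definition of $m(s)$ has length $\tau=-m'(s)$, so
$$w(\xi e)-s\xi<m(s)\qquad(\xi\ge0,\ \xi\ne\tau). \tag{3}$$

For $x\in M(v)$, the function $\xi\mapsto v(x+\xi e)-s\xi$ consequently has its unique maximum on $[0,\infty[$ at $\tau$. It has its unique minimum on $]-\infty,\tau]$ at $0$. Applying the latter fact at two points, we get:

(4) No two points of $M(v)$ differ by $\xi e$ with $0<\xi<\tau$.

Use orthonormal coordinates $(t,y,\xi)$, with the first axis along $V$ and the third along $e$.

*Step 1: a maximal contact set.* Put
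$$N(v)=\{(y,\xi):R\times\{(y,\xi)\}\subset M(v)\}.$$
By (2), if $x\in M(v)$, every limit $v'$ of $v(\cdot-jV)$ has the whole line $x+RV$ in $M(v')$. Thus $\{v\in\mathcal S:0\in N(v)\}$ is nonempty and compact.

On this set the functional
$$v\mapsto\int_{R^2}e^{-|\eta|}\operatorname{dist}(\eta,N(v))\,d\eta$$
is lower semicontinuous. Fix a minimizer $v$, and write $N=N(v)$. We claim that
$$\sup_t\,[v((t,\eta)+z)-v(t,\eta)]<w(z)\qquad(\eta\notin N). \tag{5}$$
Otherwise a limit $v'$ of translates of $v$ in $t$ has $(0,\eta)\in M(v')$. A further such limit $v''$ has $N(v'')\supset N\cup\{\eta\}$, contrary to minimality.

*Step 2: a dichotomy.* By (4) and the compactness of $\mathcal S$, there is $\delta>0$ such that any two points of $N$ satisfy
$$|y-y'|\le\delta\quad\Longrightarrow\quad|\xi-\xi'|\notin[\tau/8,\tau/2]. \tag{6}$$
Let $\xi=X(y)$, $y\in I$, be a maximal continuous graph through $0$ contained in $N$. Here $I$ is an interval, possibly a point. By (6), $X$ varies by at most $\tau/8$ on intervals of length $\delta$. By (4), it has a limit at each finite endpoint of $I$. Hence $I$ is closed.

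Suppose that $I=[y_0,y_1]$ is bounded, and extend $X$ by constants. Consider the strip
$$y_0-\delta\le y\le y_1+\delta,\qquad|\xi-X(y)|\le\tau/4.$$
By (4) and (6), $N$ misses its upper and lower edges and meets each vertical section at most once. If $N$ met every section over $[y_1,y_1+\delta]$, it would there be a compact, hence continuous, graph extending $X$. So it misses one such section, and likewise one on the left.

Therefore either $I$ is unbounded, or there is a bounded open set $O\subset R^2$ with $0\in O$ and $\partial O\cap N=\varnothing$.

*Step 3: there is no such $O$.* If there is, put
$$W(\zeta)=\sup\{v(x+z+\zeta)-v(x):x\in R\times\overline O\}.$$
Then $W(0)=w(z)$. By (5), for all small $\zeta$ the supremum over $R\times\partial O$ is smaller than $W(\zeta)$ by a fixed amount.

By (3), $W(\xi e)-s\xi$ has a strict local maximum at $0$. Let $\zeta_\perp$ denote the component of $\zeta$ orthogonal to $e$. For each $c$ near $s$ and large $\Lambda$, the function
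$$W(\zeta)-c\,e\cdot\zeta-\Lambda|\zeta_\perp|^2$$
thus has a local maximum at a small $\zeta$. This gives $p_c\in D^+W(\zeta)$ with $p_c\cdot e=c$.

Choose a limit $v'$ of translates of $v$ in $t$ for which the value $W(\zeta)$ is attained in $R\times O$. Apply Lemma (2.3) to $v'(\cdot+z+\zeta)-W(\zeta)$ and $v'$. It gives $G(p_c)=0$ and a half-line of contact in the direction $-DG(p_c)$, which cannot reach $R\times\partial O$. Hence $DG(p_c)\in RV$. If $DG(p_c)\ne0$, the boundedness of $v'$ also gives $p_c\cdot V=0$.

So each $p_c$ is either a critical zero or a point of the flat set
$$\{q\in V^\perp:G(q)=0,\ DG(q)\in RV\}.$$
The $p_c$ are distinct, and this contradicts (N).

*Step 4: $I$ is not unbounded.* Suppose, for instance, that $I\supset[0,\infty[$. For $y>0$, define
$$a_c(t,y)=\max_{|\xi-X(y)-\tau|\le\tau/2}[v(t,y,\xi)-c\xi],\qquad
b_c(t,y)=\min_{|\xi-X(y)|\le\tau/2}[v(t,y,\xi)-c\xi].$$
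By (3), for all $c$ in a fixed neighbourhood of $s$ these extrema are attained only at interior points. Hence $a_c$ is a continuous subsolution, and $b_c$ a continuous supersolution, of $G(f_t,f_y,c)=0$. Both equal $-cX(y)+O(1)$.

By Step 2, $\lambda^{-1}X(\lambda y)$ converges locally uniformly, along a sequence $\lambda\to\infty$, to a Lipschitzian function $X_\infty$. Rescale $a_c$ and $b_c$ in the same way. By stability, $-cX_\infty$ is both a subsolution and a supersolution. At a point $y$ of differentiability,
$$G(0,-cX_\infty'(y),c)=0\qquad\text{for all $c$ near $s$}.$$
This is a segment of zeros, which again contradicts (N). □

COROLLARY (2.4) *Let $H\in C^1(R^d)$, and suppose that* (E) *satisfies* (N). *Let $u$ be its solution with bounded Lipschitzian initial value $u_0$.*

(a) *If $u_0$ is almost periodic, then $u(t,\cdot)+tH(0)$ converges uniformly to a constant as $t\to\infty$.*

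(b) *If $d=2$, then $\sup_{|x-y|\le\rho}|u(t,x)-u(t,y)|\to0$ for every $\rho>0$.*

PROOF. We may assume $H(0)=0$. Then $u$ is bounded and Lipschitzian. If (b) failed, translates of $u$ would converge to a nonconstant bounded solution on $R^3$, contrary to Theorem (2.2)(b).

For (a), recall that the solution semigroup commutes with translations and is nonexpansive in the uniform norm [7]. Thus
$$\|u(t,\cdot+h)-u(t,\cdot)\|\le\|u_0(\cdot+h)-u_0\|.$$
By Ascoli's theorem on the compact hull of $u_0$, the orbit is relatively compact. On its $\omega$-limit set the semigroup therefore extends to a group of isometries [8]. A complete trajectory $v$ in that set satisfies
$$\sup_{t,x}|v(t+\theta,x+h)-v(t,x)|\le\|v(\theta,\cdot)-v(0,\cdot)\|+\|u_0(\cdot+h)-u_0\|.$$
Its translates are consequently totally bounded, so $v$ is almost periodic on $R^{1+d}$. By Theorem (2.2)(a), it is a constant $c$. The nonincreasing function $\|u(t,\cdot)-c\|$ then tends to zero. □

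**3. Nowhere smooth solutions of genuinely nonlinear equations.** Let $Z\subset R^n$ be compact. Call a locally Lipschitzian function *admissible* if $D^+u(x)\subset Z$ for every $x$. This property is local. It is preserved by finite maxima and, on $R^n$, by uniform limits. If $H\ge0$ vanishes on $Z$, every admissible function is a stationary solution of (E).

We construct admissible functions by digging pits in affine functions, and then further pits in their walls. The final category argument follows the approach to prescribed subdifferentials in [3].

Fix a set $P\subset Z$ and, for each $p\in P$, a two-dimensional linear subspace $E_p$.

DEFINITION (3.1) A *cross* at $p\in P$ consists of four $C^2$ arcs $\gamma_i:[0,1]\to Z\cap(p+E_p)$ starting at $p$, with the following properties.

(i) For some basis $e_1,e_2$ of $E_p$, with $e_3=-e_1$ and $e_4=-e_2$, we have $\gamma_i'(0)=\lambda_ie_i$, where $1\le\lambda_i\le3$.

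(ii) $|\gamma_i''(s)\cdot x|\le1/100$ for $x$ in $T=\{x:|e_1\cdot x|<2,\ |e_2\cdot x|<2\}$.

(iii) The parameters $s$ for which $\gamma_i(s)\in P$ and $\gamma_i'(s)\in E_{\gamma_i(s)}$ are dense in $[0,1]$ and include $1$.

We then write $p\to\gamma_i(1)$.

THEOREM (3.2) *Suppose that, from every $p\in P$, finite chains of arrows reach a dense subset of $Z$. Given $p_0\in P$, there is an admissible function $u$ on $R^n$ such that $u(x)-p_0\cdot x$ is bounded and $\bigcup_{x\in B}D^+u(x)$ is dense in $Z$ for every open ball $B$. In particular,*
$$\partial u(x)=\operatorname{co}Z\qquad\text{for every }x\in R^n.$$

We begin with the walls of a pit. Given a cross, choose a dense sequence $(s_{ik})_k$ in $]0,1[$ of parameters as in (iii). Put $S_i=\{s_{ik}:k\ge1\}\cup\{1\}$ and
$$g_i(s)=\frac{s^2}{100}+\frac1{20}\sum_{k\ge1}2^{-k}(s-s_{ik})_+.$$
For $x\in T$, define
$$\psi_i(x)=\min_{0\le s\le1}\big[(\gamma_i(s)-p)\cdot x-s+g_i(s)\big].$$
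For $s\in S_i$, with the convention $g_i'(1+)=\infty$, introduce the open slab
$$\Sigma_{i,s}=\{x\in R^n:g_i'(s-)<1-\gamma_i'(s)\cdot x<g_i'(s+)\}.$$
By (iii), this slab is invariant under $E_{\gamma_i(s)}^\perp$.

LEMMA (3.3) (a) *The function $p\cdot x+\psi_i$ is admissible on $T$. We have $\psi_i\le0$, with equality exactly where $\lambda_ie_i\cdot x\ge1$.*

(b) *For fixed $i$, the sets $\Sigma_{i,s}\cap T$ are disjoint, and their union is a dense subset of $\{\psi_i<0\}$. On each of them, $p\cdot x+\psi_i$ is affine with slope $\gamma_i(s)$.*

(c) *There is $x_i\in\Sigma_{i,1}\cap T$ with $\psi_i(x_i)>\psi_j(x_i)$ for all $j\ne i$.*

PROOF. By (ii), the expression being minimized is strictly convex in $s$. Its minimizer $s(x)$ is unique and continuous. Hence $\psi_i$ is of class $C^1$, with gradient $\gamma_i(s(x))-p$. The right derivative of the expression at $s=0$ is $\lambda_ie_i\cdot x-1$. This proves (a).

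On $\Sigma_{i,s}\cap T$ we have $s(x)=s$, so only the density in (b) needs proof. Let $B$ be a ball in $\{\psi_i<0\}$. If $s(x)$ is not constant on $B$, choose $s\in S_i$ strictly between two of its values. Then $B$ has points on both sides of $\Sigma_{i,s}$, and so meets it. If $s(x)=s>0$ throughout $B$, the nonconstant affine function $1-\gamma_i'(s)\cdot x$ maps $B$ into $[g_i'(s-),g_i'(s+)]$. Hence $s\in S_i$ and $B\subset\Sigma_{i,s}$.

For (c), choose $x_i$ with $\lambda_ie_i\cdot x_i=1/2$ and with zero scalar product with the other basis vector. By (ii), $x_i\in\Sigma_{i,1}$ and $\psi_i(x_i)>-0.6$. Taking $s=1$ gives $\psi_j(x_i)<-0.8$ for $j\ne i$. □

Write $\varphi^{y,r}(x)=r\varphi((x-y)/r)$. Let $(\mathcal C_p)_{p\in P}$ be the smallest system of classes of functions on $R^n$ that obeys these rules.

1. The class $\mathcal C_p$ contains $0$.
2. If it contains $\varphi$, it contains $\varphi^{y,r}$ for all $y$ and all $r>0$.
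3. It contains the sum of any two of its members with disjoint supports.
4. Take a cross at $p$ and functions $\chi_{i,s}\in\mathcal C_{\gamma_i(s)}$ supported in $\Sigma_{i,s}$, all but finitely many of them zero. Then $\mathcal C_p$ contains the function that vanishes off $T$ and equals, on $T$,
$$\max_i\Big(\psi_i+\sum_{s\in S_i}\chi_{i,s}\Big). \tag{7}$$

By induction, every $\varphi\in\mathcal C_p$ is bounded and nonpositive, and $p\cdot x+\varphi$ is admissible. Its support is invariant under $E_p^\perp$ and has compact projection on $E_p$.

For rule 4, these facts follow from Lemma (3.3). After addition of $p\cdot x$, each term of the maximum is locally either $p\cdot x+\psi_i$ or a constant plus $\gamma_i(s)\cdot x+\chi_{i,s}$. The support of (7) is $\{x:\lambda_ie_i\cdot x\le1\text{ for all }i\}$, which lies inside $T$.

LEMMA (3.4) *If $q\to q_1\to\dots\to q_m$, there is $\chi\in\mathcal C_q$ such that $q\cdot x+\chi$ is affine with slope $q_m$ on some ball.*

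PROOF. For $m=0$, take $\chi=0$. Otherwise let $q_1=\gamma_i(1)$, and let $\tilde\chi\in\mathcal C_{q_1}$ correspond to the rest of the chain. Apply rule 4 with $\chi_{i,1}=\tilde\chi^{x_i,r}$ and all other insertions zero. For small $r$ the support condition holds. By Lemma (3.3)(c), the $i$th term remains the largest on a fixed neighbourhood of $x_i$, and that neighbourhood contains the rescaled ball. □

LEMMA (3.5) *Let $\varphi\in\mathcal C_p$. Every open ball contains an open ball $B$ on which $p\cdot x+\varphi$ is affine, with some slope $q\in P$, and which has the following property. For $\chi\in\mathcal C_q$, $y\in B$ and all small $r$, there is $\varphi_r\in\mathcal C_p$ such that*
$$\varphi_r=\varphi+\chi^{y,r}\ \text{ on }B,\qquad\|\varphi_r-\varphi\|\le r\|\chi\|,$$
*and $\operatorname{supp}\varphi_r\setminus\operatorname{supp}\varphi$ lies within distance $O(r)$ of $y+E_p^\perp$.*

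PROOF. The property passes to smaller balls. If the given ball is not contained in $\operatorname{supp}\varphi$, choose $B$ outside the support. Then take $q=p$ and $\varphi_r=\varphi+\chi^{y,r}$.

Otherwise, use induction on the construction of $\varphi$. Rule 2 is a change of scale. For rule 3, modify the summand whose support contains the ball. The two supports stay disjoint for small $r$.

For rule 4, shrink the ball successively, using Lemma (3.3)(b) and the induction hypothesis. We obtain a ball $B$ which, for each $i$, lies in a slab $\Sigma_{i,s(i)}$ and has the stated property for $\chi_{i,s(i)}$. The four terms of (7) are now affine on $B$. After one more shrinking, each of them either equals $\varphi$ on $B$ or stays below it by a positive constant.

For the terms equal to $\varphi$, the slope $q$ is the same. Modify all the corresponding functions $\chi_{i,s(i)}$ with the same $\chi$, $y$ and $r$. For small $r$, their supports remain in their slabs and the other terms remain smaller on $B$. Rule 4 then gives $\varphi_r$, with the same support as $\varphi$. □

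PROOF OF THEOREM (3.2). Let $\mathcal X$ be the uniform closure of $\mathcal C_{p_0}$. It is complete, and $p_0\cdot x+\varphi$ is admissible for all $\varphi\in\mathcal X$.

Fix a ball $B$ and an open set $U$ meeting $Z$. By Lemmas (3.5) and (3.4), there is a dense set of $\varphi\in\mathcal X$ for which $p_0\cdot x+\varphi$ is affine, with slope in $U$, on a smaller ball inside $B$. Every continuous function uniformly close enough to such a function has a supergradient in $U$ at a point of $B$. To see this, subtract the affine function and a small multiple of the squared distance to the centre, and maximize.

Let $B$ and $U$ run through countable bases. Baire's theorem gives $u$. All gradients of $u$ lie in $Z$, so $\partial u(x)\subset\operatorname{co}Z$. The reverse inclusion follows because $\partial u$ has closed graph and convex values. □

COROLLARY (3.6) *The conclusion of Theorem (3.2) holds when $P$ is a bounded connected $C^\infty$ surface in $R^3$, without boundary and of negative Gaussian curvature, and $Z$ is its closure.*

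PROOF. Let $E_p$ be the tangent plane. By the Morse lemma with parameters, $P\cap(p+E_p)$ consists near $p$ of two smooth curves. They are tangent to the two asymptotic directions and locally depend smoothly on $p$.

Take the four branches of length $\eta$, parametrized with constant speed. Then $\gamma_i''=O(\eta^2)$ lies in $E_p$, while the projection of $T$ on $E_p$ has diameter $O(1/\eta)$. Thus (ii) holds for small $\eta$, locally uniformly in $p$. Condition (iii) holds for every parameter.

Consequently $p\to p+\eta\alpha+O(\eta^2)$ for each unit asymptotic vector $\alpha$ at $p$. By the convergence of Euler's method, chains approximate every path made of finitely many asymptotic arcs. The two families of asymptotic curves are transverse and $P$ is connected, so such paths join any two points of $P$. □

THEOREM (3.7) *There are genuinely nonlinear Hamiltonians $H$, a polynomial on $R^3$ and a $C^\infty$ function on $R^2$, for each of which* (E) *has:*

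(a) *a bounded Lipschitzian stationary solution whose spatial generalized gradient is one fixed convex body with nonempty interior;*

(b) *a nonconstant periodic Lipschitzian stationary solution.*

PROOF. It suffices to find a genuinely nonlinear $H\ge0$ vanishing on a set $Z$ as in Theorem (3.2), with $0\in P$ and $\operatorname{co}Z$ of full dimension. That theorem then gives (a). For (b), take the function (7) at $p=0$ with no insertions, and add its translates by a sufficiently sparse lattice in $E_0$.

*Three variables.* Put
$$f(p)=p_3-p_1^2+p_2^2+p_2^4,\qquad H=f^2.$$
The polynomial $f$ is constant on no line, so $H$ is affine on no segment. The surface $\{f=0,\ p_1^2+p_2^2<1\}$ has negative curvature and contains $0$. Corollary (3.6) applies.

*Two variables.* Let $Y\subset[-1,1]^2$ be the Vicsek cross. It is the attractor of the five maps $x\mapsto(x+2e)/3$, where $e$ is zero or a signed coordinate vector. At level $m$ it is the union of $5^m$ copies of itself. Each copy contains four axis-parallel arms of length $3^{-m}$, issuing from its centre. Distinct copies meet only at tips of arms, and their adjacency graph is a tree. The centres of all levels are dense on every arm.

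The set $Y$ is a dendrite, so it contains no simple closed curve (see [11], [12] for such sets). An arc in $Y$ crosses some small copy from one tip to another, and must do so along its arms. Hence every arc in $Y$ contains an axis-parallel segment.

The map
$$\Phi(x_1,x_2)=(x_1+x_2^2/10,\ x_2+x_1^2/10)$$
is a diffeomorphism near the square, and it takes such segments to parabolic arcs. Therefore $Z=\Phi(Y)$ contains no segment. Let $P$ be the image of the set of centres, and put $E_p=R^2$.

At a centre of level $m$, take the segment of length $2\cdot3^{-m}$ to an adjacent centre. In the other three directions, take the segments of length $2\cdot3^{-m-1}$. All four end at centres. For large $m$, uniformly in the centre, their images form a cross. A centre of one level is a centre of all higher levels, so chains join any two points of $P$.

It remains to choose $H$. Start with a nonnegative $C^\infty$ function that vanishes exactly on $Z$, does so to infinite order, and equals $|p|^2$ for large $|p|$. Apply Whitney's approximation theorem [17, Lemma 6] on $R^2\setminus Z$. We obtain a $C^\infty$ function $H$ that vanishes on $Z$, is positive and real-analytic off $Z$, and grows quadratically.

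Suppose that $H$ were affine on a segment. Some subsegment avoids $Z$. By analyticity, $H$ would be affine on the whole component containing it of the complement of $Z$ in that line. By quadratic growth this component is bounded, so $H$ vanishes at both of its ends. Then $H$ vanishes on the component, which is impossible. □

In both examples $DH=0$ on $Z$, so $\{0\}\times Z$ is an uncountable flat set containing no segment. Thus the collinearity assumption cannot be dropped from Corollary (1.5), and (N) cannot be replaced by the absence of segments in Theorem (2.2) or Corollary (2.4). For a genuinely nonlinear equation, Theorem (1.2) says that the generic generalized gradient never has dimension one. Theorem (3.7) shows that dimensions two and three do occur.
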